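\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\DD}{\textsc{d}}
\newcommand{\WW}{\textsc{w}}
\newcommand{\BB}{\textsc{b}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\head}[1]{\mathit{head}(#1)}
\newcommand{\pbody}[1]{\mathit{body}^{+}(#1)}
\newcommand{\nbody}[1]{\mathit{body}^{-}(#1)}
\newcommand{\At}{\mathit{At}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bef}{\lhd}

\title{A dichotomy for preference handling in answer set programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
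Schaub and Wang described three semantics for logic programs with rule priorities by fixpoint constructions of one common shape. We show that this shape is forced. We consider all strategies that select among the standard answer sets, interpret a partial order through its total extensions, and are modular, that is, invariant under renaming and independent on atom-disjoint programs. Such a strategy may be given by a monotonic operator that settles rules from the top of the order downwards, or from the bottom upwards. If it is not, then recognizing its preferred answer sets is NP-hard and is not definable in fixpoint logic with counting, and some programs with $m$ rules need monotone compilations of size $2^{\Omega(m^{1/6})}$. The last two statements rest on no complexity assumption. The dichotomy also explains why the three semantics lose answer sets. Suppose that a strategy of the above kind agrees with them on every total order for which they all select the same single answer set. If it never discards all answer sets, then it lies on the hard side.
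\end{abstract}

\section{Introduction}

A priority between two rules says which of them should prevail. It does not by itself say which answer sets of a program are preferred, and many ways of closing this gap have been proposed \citep{dstw04}. \citet{sw03} brought three of them into one framework: \DD-preference \citep{dst03}, \WW-preference \citep{wzl00}, and \BB-preference \citep{be99}. Each is described by a consequence operator with two conditions. The first tests a rule without looking at the priorities. The second makes the rule wait until all higher-ranked rules have been dealt with. All three semantics can be compiled into standard programs. They also share a drawback, since a program that has answer sets may be left without a preferred one.

Schaub and Wang regard their work as the beginning of a systematic theory. Such a theory has to answer two questions. Which semantics can be described in this way, and what happens to the others? And could a better operator avoid the loss of answer sets?

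We answer both questions for the \emph{modular strategies}. A strategy decides in an arbitrary way which answer sets are preferred under each total order, and reads a partial order as the set of its total extensions. It is modular if it ignores the names of atoms and treats atom-disjoint programs independently. Nothing is assumed about what a priority means. We call a strategy \emph{inductive} if it is given by a monotonic operator on sets of rules with the two conditions above.

Our main result, Theorem~\ref{thm:main}, concerns any modular strategy that is not inductive and does not become so when the order is reversed. Recognizing its preferred answer sets is NP-hard. They cannot be defined by first-order operators and their fixpoints, even with nesting, alternation, and counting. Moreover, monotone compilations, which generalize the tagging technique of \citet{dst03} for static orders, need exponential size. All this happens already on disjoint unions of programs of bounded size, where inductive strategies are easy in each of the three respects. Hence, up to reversal, a modular strategy with any such fixpoint definition has one of the simple shape used by Schaub and Wang.

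We then turn to the loss of answer sets. Suppose that a modular strategy agrees with the three semantics on all total orders for which they select the same single answer set. We exhibit one ordered program with six rules such that, if the strategy selects anything for it, then the strategy lies on the hard side. Finally, we show that the same dividing line governs the recovery of priorities from observed decisions. For this, modularity is replaced by the requirement that a direct conflict between two rules is won by the higher one.

The closest earlier result is the classification of temporal constraint languages by \citet{bk10}. It does not yield our main theorem, because it allows constraints to share variables, whereas priorities cannot identify two rules. We prove the required combinatorial statement directly.

Section~\ref{sec:def} fixes notation, and Section~\ref{sec:ind} introduces inductive strategies. Section~\ref{sec:other} contains the dichotomy and its consequences. Section~\ref{sec:disc} discusses its scope and related work. Proofs are collected in Section~\ref{sec:proofs}.

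\section{Definitions and notation}\label{sec:def}

A \emph{program} $\Pi$ is a finite nonempty set of rules
\[
A_0\leftarrow A_1,\dots,A_i,\naf A_{i+1},\dots,\naf A_j
\]
over propositional atoms. For such a rule $r$, we put $\head r=A_0$, $\pbody r=\{A_1,\dots,A_i\}$, and $\nbody r=\{A_{i+1},\dots,A_j\}$. The atoms of $\Pi$ form the set $\At(\Pi)$, and the \emph{size} of $\Pi$ is its number of atom occurrences. The reduct $\Pi^X$ consists of the rules $\head r\leftarrow\pbody r$ with $r\in\Pi$ and $\nbody r\cap X=\emptyset$. A set $X$ is an \emph{answer set} if it equals $\Cn(\Pi^X)$, the least set closed under $\Pi^X$. We write $\AS(\Pi)$ for the set of answer sets. The \emph{generating rules} of $X$ are
\[
\Gamma_\Pi X=\{r\in\Pi\mid \pbody r\subseteq X,\ \nbody r\cap X=\emptyset\}.
\]
The \emph{components} of $\Pi$ are the connected components of the graph that joins two rules if they share an atom. A program is \emph{$k$-local} if all its components have size at most $k$.

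An \emph{ordered program} $(\Pi,<)$ carries a strict partial order on its rules, where $r<r'$ means that $r'$ has higher priority. An \emph{enumeration} lists each element of a finite set once. An enumeration of rules is \emph{compatible} with $<$ if it lists $r'$ before $r$ whenever $r<r'$. Total orders thus correspond to enumerations, with the highest rule first.

\begin{definition}\label{def:strategy}
A strategy $\sigma$ assigns to each program $\Pi$ and each $X\in\AS(\Pi)$ a set $R_\sigma(\Pi,X)$ of enumerations of $\Pi$, which are said to be accepted for $X$.

An answer set $X$ is a $\sigma$-preferred answer set of $(\Pi,<)$, written $X\in\AS_\sigma(\Pi,<)$, if some enumeration compatible with $<$ is accepted for $X$.
\end{definition}

\emph{Recognition} is the problem of deciding, given $(\Pi,<)$ and $X\in\AS(\Pi)$, whether $X\in\AS_\sigma(\Pi,<)$. The \emph{mirror} of $\sigma$ accepts the reversals of the enumerations that $\sigma$ accepts.

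\begin{definition}\label{def:modular}
A strategy is modular if
\begin{enumerate}
\item acceptance is invariant under injective renamings of atoms; and
\item for atom-disjoint programs $\Pi_1,\Pi_2$ with answer sets $X_1,X_2$, an enumeration of $\Pi_1\cup\Pi_2$ is accepted for $X_1\cup X_2$ iff its restriction to $\Pi_i$ is accepted for $X_i$, for $i=1,2$.
\end{enumerate}
It is effective if, given $\Pi$ and $X$, one can in polynomial time test membership in $R_\sigma(\Pi,X)$, and find a member or report that there is none.
\end{definition}

The second part of effectiveness is an algorithmic form of Theorem~6 of \citet{sw03}, by which every answer set is selected by some order.

We recall the three known semantics in terms of order preservation \citep[Definitions 5, 8, and 15]{sw03}. Let $X\in\AS(\Pi)$ and $Z\subseteq X$. A rule $r$ is
\begin{itemize}
\item \emph{\DD-settled} by $Z$ if $\pbody r\not\subseteq X$, or $\nbody r\cap Z\neq\emptyset$, or both $r\in\Gamma_\Pi X$ and $\pbody r\subseteq Z$;
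\item \emph{\WW-settled} by $Z$ if it is \DD-settled by $Z$ or $\head r\in Z$;
\item \emph{\BB-settled} by $Z$ if it is \DD-settled by $Z$ or $\head r\in X$.
\end{itemize}
For $P\in\{\DD,\WW,\BB\}$, the answer set $X$ is \emph{$P$-preferred} if $\Gamma_\Pi X$ has a compatible enumeration $\langle r_i\rangle_{i\in I}$ with the following property. For every $i$, the rule $r_i$ and all rules $r'\notin\Gamma_\Pi X$ with $r_i<r'$ are $P$-settled by $\{\head{r_j}\mid j<i\}$. In particular, $\AS_{\DD}\subseteq\AS_{\WW}\subseteq\AS_{\BB}$.

\section{Inductive strategies}\label{sec:ind}

We first isolate what the three operators have in common. The operator for \DD-preference already keeps track of the rules that have been applied, so we work with sets of rules throughout.

\begin{definition}\label{def:operator}
A readiness test $\rho$ assigns to each program $\Pi$ and each $X\in\AS(\Pi)$ a $\subseteq$-monotonic map $\rho_{\Pi,X}:2^\Pi\to2^\Pi$. For an ordered program $(\Pi,<)$ and $S\subseteq\Pi$, let
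\[
\TT^\rho_{(\Pi,<),X}\,S\quad=\quad
\left\{r\in\Pi\;\left|\;
\begin{array}{rl}
I.& r\in\rho_{\Pi,X}(S)\text{ and}\\
II.& r'\in S\text{ for every }r'\in\Pi\text{ with }r<r'
\end{array}\right.\right\}
\]
and $\CC^\rho_{(\Pi,<)}(X)=\bigcup_{i\ge0}(\TT^\rho_{(\Pi,<),X})^i\,\emptyset$.

A strategy $\sigma$ is inductive if there is a readiness test $\rho$ such that, for all $(\Pi,<)$ and $X\in\AS(\Pi)$, we have $X\in\AS_\sigma(\Pi,<)$ iff $\CC^\rho_{(\Pi,<)}(X)=\Pi$.
\end{definition}

We say that $r$ is \emph{ready after} $S$ if $r\in\rho_{\Pi,X}(S)$. The essential restriction is that $\rho$ does not see the order. Priorities act only through Condition~II.

For illustration, consider the program $\Pi_{\ref{ex:conflict}}$:
\begin{equation}\label{ex:conflict}
r_0:\ p\leftarrow\naf q\qquad\quad
r_1:\ q\leftarrow\naf p\qquad\quad
r_2:\ q\leftarrow\naf p,\naf s
\end{equation}
Let a rule be ready after $S$ if it is \DD-settled by the heads of the generating rules in $S$, and impose $r_0<r_1$. For the answer set $\{q\}$, the iteration gives $\{r_1,r_2\}$ and then the whole program. For $\{p\}$, it stays at $\emptyset$: rules $r_1$ and $r_2$ are ready only after $r_0$, which has to wait for $r_1$.

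\paragraph{Formal elaboration.}
Let $u$ be a sequence of distinct elements of a finite set, and let $\tau$ be an enumeration of that set. We write $u\circ\tau$ for $u$ followed by the remaining elements in the order of $\tau$. A set $R$ of enumerations is \emph{closed under splicing} if $u\circ\tau\in R$ whenever $\tau\in R$ and $u$ is a prefix of a member of $R$.

\begin{theorem}\label{thm:char}
For a strategy $\sigma$, the following are equivalent.
\begin{enumerate}
\item $\sigma$ is inductive.
\item For some readiness test, the accepted enumerations are exactly those in which every rule is ready after the set of its predecessors.
\item Every set $R_\sigma(\Pi,X)$ is closed under splicing.
\end{enumerate}
\end{theorem}

The second item is order preservation in abstract form. Its equivalence with the third is a standard fact about antimatroids \citep{kls91}, whose short proof we include. The usual greedy algorithm for antimatroids gives the next result.

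\begin{theorem}\label{thm:ptime}
If $\sigma$ is effective, and $\sigma$ or its mirror is inductive, then recognition is decidable in polynomial time.
\end{theorem}

The three known semantics are instances of these definitions.

\begin{theorem}\label{thm:dwb}
\DD-, \WW-, and \BB-preference are given by modular, effective, and inductive strategies.
\end{theorem}

\section{Other strategies}\label{sec:other}

A strategy that does not fit Definition~\ref{def:operator} might still have a more elaborate fixpoint definition, or a small compilation. We make both possibilities precise.

\paragraph{Fixpoint definitions.}
We regard $(\Pi,<,X)$ as a finite structure whose elements are the rules and atoms. It has relations for heads, positive bodies, negative bodies, $<$, and $X$, and no built-in linear order. Recognition is \emph{definable} in a logic, on a class of programs, if one sentence decides it on all such structures from the class. We use least fixpoint logic, LFP, and the stronger fixpoint logic with counting, FPC. The latter covers arbitrary nestings of least, greatest, and inflationary fixpoints of first-order operators, and hence also alternating fixpoints \citep{vg93}.

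\paragraph{Implementation through compilation.}
For $r,r'\in\Pi$, let $r\prec r'$ be a \emph{preference atom}. Let $F_<$ be the set of facts $r\prec r'$ with $r<r'$.

\begin{definition}\label{def:compilation}
A monotone compilation of $\Pi$ for $\sigma$ is a program $\Delta$ over $\At(\Pi)$, preference atoms, and new atoms, with some of its new atoms marked as goals, such that
\begin{enumerate}
\item preference atoms occur only in negative bodies;
\item new atoms do not occur in negative bodies; and
\item for every order $<$ on $\Pi$, the $\sigma$-preferred answer sets of $(\Pi,<)$ are the sets $Y\cap\At(\Pi)$, where $Y$ is an answer set of $\Delta\cup F_<$ that contains all goals.
\end{enumerate}
\end{definition}

Thus priorities can only hold derivations back, and the new atoms serve as tags without introducing guesses. The translations for \DD- and \WW-preference \citep[Definition~4]{sw03} take this form once redundant parts are removed. For a static order, their transitivity and asymmetry rules are not needed. Neither are the positive preference atoms in their rules $c_3$, $c_4$, and $c_5$, since $c_2$ derives the same head when that atom is absent. We do not require $\Delta$ to be efficiently computable or to resemble $\Pi$.

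\paragraph{The dichotomy.}
We can now state the main result. Here $m$ is the number of rules, and the implied constants depend on $\sigma$ and $k$.

\begin{theorem}\label{thm:main}
Let $\sigma$ be a modular strategy.
\begin{enumerate}
\item Suppose that $\sigma$ or its mirror is inductive. Then, for every $k$, on $k$-local programs
\begin{enumerate}
\item recognition is decidable in polynomial time;
\item recognition is definable in LFP; and
\item every program has a monotone compilation of size $O(m^2)$.
\end{enumerate}
\item Otherwise, there is a $k$ such that on $k$-local programs
\begin{enumerate}
\item recognition is NP-complete;
\item recognition is not definable in FPC; and
\item for infinitely many $m$, there is a program all of whose monotone compilations have size $2^{\Omega(m^{1/6})}$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof extracts a small gadget from a closest pair of enumerations on which splicing fails. Copies of this gadget encode graph colouring, and the edges of the graph are expressed by priorities alone. For unrestricted programs, Theorems~\ref{thm:ptime} and~\ref{thm:main} give the following completeness statement.

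\begin{corollary}\label{cor:complete}
Let $\sigma$ be a modular strategy. If recognition is definable in FPC, or if all programs have monotone compilations of polynomial size, then $\sigma$ or its mirror is inductive.

If $\sigma$ is also effective and $\mathrm P\neq\mathrm{NP}$, then recognition is decidable in polynomial time iff $\sigma$ or its mirror is inductive.
\end{corollary}

\paragraph{The loss of answer sets.}
A natural aim is to keep the known semantics where they are uncontroversial, and to supply an answer where they give none.

\begin{definition}
A strategy $\sigma$ is conservative if $\AS_\sigma(\Pi,<)=\{X\}$ whenever $<$ is total and
\[
\AS_{\DD}(\Pi,<)=\AS_{\WW}(\Pi,<)=\AS_{\BB}(\Pi,<)=\{X\}.
\]
It is lossless if $\AS_\sigma(\Pi,<)\neq\emptyset$ whenever $\AS(\Pi)\neq\emptyset$.
\end{definition}

Consider the ordered program $(\Pi_{\ref{ex:cycle}},<)$, where $j$ ranges over the integers modulo $3$:
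\begin{equation}\label{ex:cycle}
g_j:\ p_j\leftarrow\naf\bar p_j\qquad\quad
e_j:\ \bar p_j\leftarrow p_{j+1},\naf p_j\qquad\quad
g_j<e_j
\end{equation}
It consists of three defaults and a preferred exception to each of them, and it has four answer sets.

\begin{theorem}\label{thm:loss}
Let $\sigma$ be a conservative strategy. Then its mirror is not inductive. If $\sigma$ is inductive, then $(\Pi_{\ref{ex:cycle}},<)$ has no $\sigma$-preferred answer set.
\end{theorem}

Combined with Theorem~\ref{thm:main}, this yields the following.

\begin{corollary}\label{cor:loss}
Let $\sigma$ be a modular and conservative strategy that is lossless, or that merely selects some answer set of $(\Pi_{\ref{ex:cycle}},<)$. Then recognition is NP-hard and not definable in FPC, and monotone compilations need size $2^{\Omega(m^{1/6})}$ on infinitely many programs.
\end{corollary}

Such strategies exist. Under a total order, select in each component the \DD-preferred answer set if there is one, and all answer sets otherwise. This repair is modular, conservative, and lossless. The corollary shows that it is intractable, and that no other repair with these properties avoids the three lower bounds.

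\paragraph{Recovering priorities.}
Our last result involves only total orders and does not assume modularity. Let $N$ be a set of $n$ names, standing for instance for the sources of rules. A \emph{precedent} consists of a program $\Pi$, an injective naming $\Pi\to N$, and an answer set $X$ of $\Pi$. An enumeration of $N$ \emph{explains} the precedent if the induced enumeration of $\Pi$ is accepted for $X$. A set of precedents is \emph{consistent} if one enumeration explains them all.

A \emph{learner} receives $\varepsilon,\delta\in(0,1)$ and independent samples from an unknown distribution on a consistent set of precedents. With probability at least $1-\delta$, it must return an enumeration of $N$ that explains a fresh sample with probability at least $1-\varepsilon$.

\begin{theorem}\label{thm:precedents}
Let $\sigma$ be a strategy with $R_\sigma(\{r_0,r_1\},\{p\})=\{\langle r_0,r_1\rangle\}$ for the rules in~\eqref{ex:conflict}.
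\begin{enumerate}
\item Suppose that $\sigma$ or its mirror is inductive. Then every inconsistent set of precedents has an inconsistent subset with at most $n$ members. If $\sigma$ is also effective, then consistency is decidable in polynomial time, and there is a polynomial-time learner that uses $O((n+\log(1/\delta))/\varepsilon)$ samples.
\item Otherwise, for infinitely many $n$, there is an inconsistent set all of whose inconsistent subsets have $\Omega(n^2)$ members. Consistency is NP-hard, and there is no polynomial-time learner unless $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{theorem}

The first case contains \DD-, \WW-, and \BB-preference. By Theorem~\ref{thm:loss}, the second contains every conservative and lossless strategy.

\section{Discussion and related work}\label{sec:disc}

The complexity of rule priorities has been studied for individual semantics, for example by \citet{rintanen98} and \citet{be99}. Polynomial-time recognition was known for the three semantics of Theorem~\ref{thm:dwb}; see also \citet{eflp03}. The contribution of Theorem~\ref{thm:main} is the converse, for all modular strategies at once.

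As an application, consider the approach of \citet{brewka94}, transferred to programs. Under a total order, it builds a set $Z$ by repeatedly applying the highest rule $r$ with $\pbody r\subseteq Z$, $\nbody r\cap Z=\emptyset$, and $\head r\notin Z$. The enumeration is accepted for the final set, provided that this is an answer set. This strategy is modular. On $\Pi_{\ref{ex:cycle}}$, both $\lambda=\langle e_0,e_1,e_2,g_0,g_1,g_2\rangle$ and $\langle g_1,g_0\rangle\circ\lambda$ yield $\{p_0,p_1,\bar p_2\}$, whereas $\langle g_1\rangle\circ\lambda$ yields $\{\bar p_0,p_1,p_2\}$. So it is not inductive. Neither is its mirror, because it agrees with \DD-preference on $\Pi_{\ref{ex:conflict}}$ (see the proof of Theorem~\ref{thm:loss}). Thus, although it resembles \WW-preference, it has no definition in FPC.

\citet{be99} observed that their two principles are incompatible with losslessness; see also \citet{simko14}. Their argument uses a principle about adding rules to a program. Corollary~\ref{cor:loss} assumes neither principle. Its hypotheses can be satisfied, and it gives the computational cost of satisfying them.

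On the combinatorial side, sets closed under splicing are described by AND/OR precedence constraints \citep{mss04}. It follows from \citet{bk10} that an ordering constraint language is NP-hard unless all its relations are conjunctions of ``not first'' constraints, or all are conjunctions of ``not last'' constraints; \citet{makarychev26} states this explicitly. This is the same dividing line as ours, and the NP-hardness in Theorem~\ref{thm:precedents} can be derived from it. Definability in fixpoint logic is classified in that setting by \citet{bpr20}. What we add is that hardness persists when each variable occurs in only one constraint besides plain precedences, by a reduction that is monotone in these precedences. Theorem~\ref{thm:main} depends on both features.

Finding priorities that produce given conclusions was studied by \citet{is99} and \citet{gosc14}. The algorithm behind Theorem~\ref{thm:precedents} is essentially the constraint demotion of \citet{ts98}, whose setting was related to antimatroids by \citet{mr16}. The sample bound uses the stable compression argument of \citet{bhmz20}, and the hardness of learning follows \citet{pv88}.

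The results have three limits. First, Theorem~\ref{thm:main} does not cover dynamic preferences, non-selective semantics, or semantics that treat a partial order otherwise than through its total extensions. Second, modularity cannot simply be dropped: changing an inductive strategy on one program does not affect the complexity of recognition. Third, the size bound concerns monotone compilations only. A translation that guesses a total extension, as some of the meta-interpreters of \citet{eflp03} do, can remain polynomial, but it leaves the search for that extension to the solver.

\section{Conclusion}

Among modular strategies, the operator shape found by Schaub and Wang for three semantics is, up to reversing the order, necessary for a definition in fixpoint logic and for polynomial monotone compilation. If $\mathrm P\neq\mathrm{NP}$, it is also necessary for efficient recognition. A proposed strategy can be tested for this shape by checking closure under splicing. Applied to one small program, the test shows that a modular strategy which keeps the common verdicts of the three semantics must either lose answer sets or give up all three properties.

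\section{Proofs}\label{sec:proofs}

Given $\rho$, $\Pi$, and $X$, call a sequence of distinct rules \emph{ready} if each of its rules is ready after the set of its predecessors.

\begin{lemma}\label{lem:stages}
$\CC^\rho_{(\Pi,<)}(X)=\Pi$ iff some ready enumeration of $\Pi$ is compatible with $<$.
\end{lemma}

\begin{proof}
The operator $\TT=\TT^\rho_{(\Pi,<),X}$ is monotonic, so the sets $\TT^i\emptyset$ increase. If they exhaust $\Pi$, list the rules by the stage at which they enter. A rule entering at stage $i+1$ is preceded by all of $\TT^i\emptyset$. Hence the enumeration is ready by Condition~I and compatible by Condition~II. Conversely, the $i$th rule of a ready and compatible enumeration lies in $\TT^i\emptyset$, by induction on $i$.
\end{proof}

The \emph{canonical test} of $\sigma$ declares $r$ ready after $S$ if some member of $R_\sigma(\Pi,X)$ lists only elements of $S$ before $r$. It is monotonic in $S$.

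\begin{lemma}\label{lem:prefix}
Let $R=R_\sigma(\Pi,X)$ be closed under splicing and let $\omega_0\in R$. For a sequence $u$ of distinct rules, the following are equivalent: $u$ is ready for the canonical test; $u$ is a prefix of a member of $R$; and $u\circ\omega_0\in R$.
\end{lemma}

\begin{proof}
The last two conditions are equivalent by closure, and prefixes of members of $R$ are clearly ready. For the converse, we use induction on the length. Let $ur$ be ready, where $u$ is a prefix of a member of $R$. Some $\tau\in R$ lists only elements of $u$ before $r$. Then $u\circ\tau$ belongs to $R$ and begins with $ur$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
By Lemma~\ref{lem:stages}, (2) implies (1). The same lemma, applied to total orders, shows that (1) implies (2).

Assume (2). Let $\pi$ and $\tau$ be accepted, and let $u$ be a prefix of $\pi$. In $u\circ\tau$, a rule of $u$ has the same predecessors as in $\pi$. Every other rule has at least the predecessors it has in $\tau$. So $u\circ\tau$ is ready, which proves (3).

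Finally, (3) implies (2) for the canonical test, by Lemma~\ref{lem:prefix}. If $R_\sigma(\Pi,X)$ is empty, then no rule is ever ready, and the claim holds as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptime}]
By reversing $<$ if necessary, we may assume that $\sigma$ is inductive. Let $R=R_\sigma(\Pi,X)$. Reject if $R=\emptyset$, and otherwise compute some $\omega_0\in R$. Start with the empty sequence $u$. As long as possible, append a rule $r\notin u$ such that all rules above $r$ are in $u$ and $ur\circ\omega_0\in R$. If all rules get listed, we have an accepted and compatible enumeration.

Conversely, suppose that $\omega$ is such an enumeration and that $u$ is incomplete. Let $r$ be the first rule of $\omega$ outside $u$. All rules above $r$ are in $u$, and $u\circ\omega\in R$ begins with $ur$. Hence $ur\circ\omega_0\in R$, and the algorithm does not stop at $u$.
\end{proof}

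\begin{proof}[Proof of Theorem~\ref{thm:dwb}]
Fix $P\in\{\DD,\WW,\BB\}$. Let $r$ be ready after $S$ if it is $P$-settled by the heads of the rules in $S\cap\Gamma_\Pi X$, and accept the ready enumerations. This strategy is inductive by Theorem~\ref{thm:char}. It is modular, because the test is invariant under renaming and involves only atoms of $r$. It is effective, because one may list $\Gamma_\Pi X$ in the order of a derivation of $X$ and then list the other rules.

It remains to show that the strategy selects the $P$-preferred answer sets. Given a ready and compatible enumeration of $\Pi$, its restriction to $\Gamma_\Pi X$ satisfies the definition in Section~\ref{sec:def}, since being settled is monotonic in $Z$.

Conversely, let $\langle r_i\rangle_{i\in I}$ satisfy that definition. For each $i$ in turn, insert immediately before $r_i$ all non-generating rules above $r_i$ that have not yet been inserted, in a compatible order. Append the remaining rules in a compatible order. The result is compatible with $<$ by transitivity. The generating and the inserted rules are ready by assumption. The appended rules are ready because every non-generating rule is settled by $X$.
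\end{proof}

\paragraph{Networks.}
A \emph{pattern} is a finite set together with a set of enumerations of it. A \emph{network} over a family of patterns consists of finitely many pairwise disjoint copies of patterns, called \emph{blocks}, and a set of ordered pairs of elements, called \emph{links}. We write $x\bef y$ if $x$ is listed strictly before $y$. A \emph{solution} is an enumeration of all elements whose restriction to each block is allowed by that block, and in which $x\bef y$ for every link $(x,y)$.

We repeatedly use the following observation. Take disjoint networks, choose a solution of each, and add new links. The chosen solutions can be merged into a solution of the whole, unless their union with the new links has a cycle. Such a cycle uses new links. Between two consecutive new links, it stays within one of the networks and moves weakly forward in the chosen solution.

\begin{definition}
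A switch is a network with elements $(z,a,d,c)$, not necessarily distinct, such that
\begin{enumerate}
\item every solution has $z\bef a$ or $d\bef c$;
\item some solution, called on, has $a\bef z$ and $a\bef d$; and
\item some solution, called off, has $c\bef d$ and $a\bef d$.
\end{enumerate}
A fork is a network with elements $a,d,c$ such that every solution has $d\bef a$ or $d\bef c$, some solution has $a\bef d\bef c$, and some solution has $c\bef d\bef a$.
\end{definition}

\begin{lemma}\label{lem:failure}
If a pattern is not closed under splicing, then one copy of it, with suitable links, is a switch or a fork.
\end{lemma}

\begin{proof}
Let $R$ be its set of enumerations. Call $(\pi,\tau,u,a)$ a \emph{failure} if $\pi,\tau\in R$, the sequence $ua$ is a prefix of $\pi$, the sequence $u$ is a prefix of $\tau$, and $ua\circ\tau\notin R$. Failures exist. Indeed, take $\pi,\tau_0\in R$ violating closure, let $ua$ be the shortest prefix of $\pi$ with $ua\circ\tau_0\notin R$, and put $\tau=u\circ\tau_0$.

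Let $I(\pi,\tau)$ be the set of pairs that $\pi$ and $\tau$ order differently. Choose a failure for which $|I(\pi,\tau)|$ is least. Let $z$ be the element following $u$ in $\tau$. We have $z\neq a$, since otherwise $ua\circ\tau=\tau\in R$. Thus $a\bef z$ in $\pi$ and $z\bef a$ in $\tau$. Since $ua\circ\tau\neq\pi$, there are elements $c,d$ outside $ua$ with $d\bef c$ in $\pi$ and $c\bef d$ in $\tau$. In particular, $\pi$ has $a\bef d\bef c$.

Add a link $(x,y)$ whenever $x\bef y$ in both $\pi$ and $\tau$. Then $\pi$ and $\tau$ are solutions. We claim that \emph{every solution $\omega\neq\tau$ has $d\bef c$}.

Because of the links, $\omega$ begins with $u$, and both $I(\pi,\omega)$ and $I(\omega,\tau)$ are contained in $I(\pi,\tau)$. The first inclusion is proper, as $\omega\neq\tau$. By minimality, $(\pi,\omega,u,a)$ is not a failure, so $\omega'=ua\circ\omega$ belongs to $R$. Now $\omega'$ orders the pairs that meet $ua$ as $\pi$ does, and all other pairs as $\omega$ does. Hence $I(\omega',\tau)\subseteq I(\pi,\tau)$. If $\omega$ had $c\bef d$, this inclusion would be proper, and $(\omega',\tau,u,a)$ would be a smaller failure. This proves the claim.

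If $\tau$ has $a\bef d$, we obtain a switch $(z,a,d,c)$, with $\pi$ as \emph{on} and $\tau$ as \emph{off}. Otherwise $\tau$ has $c\bef d\bef a$, and we obtain a fork.
\end{proof}

\begin{lemma}\label{lem:switch}
Suppose that a family contains a pattern that is not closed under splicing, and a pattern whose reversal is not closed under splicing. Then there is a switch over this family.
\end{lemma}

\begin{proof}
Reversing all patterns and links of a network reverses its solutions. The reversal of a switch $(z,a,d,c)$ is a switch $(c,d,a,z)$, with \emph{on} and \emph{off} exchanged. By Lemma~\ref{lem:failure}, we therefore obtain either a switch, or both a fork and a reversed fork.

In the latter case, let $a,d,c$ be the elements of the fork. The reversed fork has elements $x,b,y$ such that every solution has $x\bef b$ or $y\bef b$, and both $x\bef b\bef y$ and $y\bef b\bef x$ occur in solutions. Take disjoint copies of the two networks and add the links $(b,d)$ and $(a,y)$. A solution of the fork and a solution of the reversed fork can be merged iff they do not have both $d\bef a$ and $y\bef b$.

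Consequently, every solution of the new network has $x\bef b$ or $d\bef c$. Merging $y\bef b\bef x$ with $a\bef d\bef c$ gives a solution with $b\bef x$ and $b\bef d$. Merging $x\bef b\bef y$ with $c\bef d\bef a$ gives one with $c\bef d$ and $b\bef d$. So $(x,b,d,c)$ is a switch.
\end{proof}

Fix a switch. For a simple graph $G=(V,E)$ and $K\ge3$, let $\NN(G,K)$ consist of one copy of the switch for each $v\in V$ and each integer $i$ modulo $K$, together with the following new links:
\[
\begin{array}{lll}
\text{vertex links:}&(a_{v,i},\,z_{v,i+1})&\text{for all }v\text{ and }i;\\
\text{edge links:}&(c_{v,i},\,d_{w,i})\text{ and }(c_{w,i},\,d_{v,i})&\text{for all }\{v,w\}\in E\text{ and all }i.
\end{array}
\]

\begin{lemma}\label{lem:colour}
The links of $\NN(G,K)$ form an acyclic relation. The network has a solution iff $G$ is $K$-colourable.
\end{lemma}

\begin{proof}
A cycle of links must use new links, since the switch has a solution. Between consecutive new links, it passes from $z$ or $d$ to $a$ or $c$ within one copy, moving weakly forward in both \emph{on} and \emph{off}. The only such passage is from $z$ to $c$. So each new link of the cycle is entered as an edge link and left as a vertex link, which is impossible.

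Suppose that there is a solution. For each $v$, the vertex links prevent $z_{v,i}\bef a_{v,i}$ from holding for all $i$. Hence $d_{v,i}\bef c_{v,i}$ for some $i$, and we give $v$ this colour. If adjacent vertices $v,w$ had the same colour $i$, we would get
\[
d_{v,i}\bef c_{v,i}\bef d_{w,i}\bef c_{w,i}\bef d_{v,i}.
\]
So the colouring is proper.

Conversely, take a proper colouring. Choose \emph{on} in copy $(v,i)$ if $v$ has colour $i$, and \emph{off} otherwise. Suppose that these solutions and the new links form a cycle. Both \emph{on} and \emph{off} have $a\bef d$, so an edge link cannot be followed by a vertex link. The cycle therefore uses new links of only one kind. If it uses vertex links, it passes from $z$ to $a$ in all copies of some vertex. This is impossible in the copy that is \emph{on}. If it uses edge links, it passes from $d$ to $c$ in every copy it visits, so all these copies are \emph{on}. Then two adjacent vertices have the same colour. Hence there is no cycle, and the solutions can be merged.
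\end{proof}

We use two published lower bounds.
\begin{itemize}
\item[(F1)] The 3-colourability of finite graphs is not definable in FPC \citep{dawar98,abd09}.
\item[(F2)] Let $K=\lfloor\sqrt\ell\rfloor$. Consider a monotone Boolean circuit whose inputs are the possible edges on $\ell$ vertices. If it outputs $1$ on all graphs with a clique of size $K+1$ and $0$ on all $K$-colourable graphs, then it has size $2^{\Omega(\ell^{1/4})}$ \citep{ab87}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} By reversing $<$ if necessary, we may assume that $\sigma$ is inductive. Let $\Pi$ be $k$-local and $X\in\AS(\Pi)$. For a rule $r$ in a component $\Pi_0$, declare $r$ ready after $S$ if it is ready after $S\cap\Pi_0$ in the canonical test for $\Pi_0$ and $X\cap\At(\Pi_0)$. By modularity and the proof of Theorem~\ref{thm:char}, the accepted enumerations of $\Pi$ are the ready ones. By Lemma~\ref{lem:stages}, $X$ is preferred iff the corresponding operator exhausts $\Pi$.

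Up to renaming, there are finitely many components of size at most $k$. So the test is given by a finite table, which proves (a). Each entry $(\Pi_0,X_0,S_0,r_0)$ of the table is expressed by a first-order formula that is positive in $S$. This formula says that some isomorphism from $(\Pi_0,X_0)$ onto the component of $r$ maps $r_0$ to $r$ and $S_0$ into $S$. Condition~II is also first-order and positive in $S$. This proves (b).

For (c), let $\Pi=\{r_1,\dots,r_m\}$. Let $\Delta$ consist of $\Pi$ and the rules
\[
\begin{array}{rcl}
\mathsf{done}(r)&\leftarrow&\mathsf{ok}(r),\ X_0,\ \naf(\At(\Pi_0)\setminus X_0),\ \{\mathsf{done}(s)\mid s\in S_0\}\\
\mathsf{ok}(r)&\leftarrow&\mathsf{rdy}(r,r_1),\dots,\mathsf{rdy}(r,r_m)\\
\mathsf{rdy}(r,r')&\leftarrow&\naf(r\prec r')\\
\mathsf{rdy}(r,r')&\leftarrow&\mathsf{done}(r')
\end{array}
\]
for $r,r'\in\Pi$. In the first line, $\Pi_0$ is the component of $r$. There is one such rule for each $X_0\in\AS(\Pi_0)$ and each $S_0\subseteq\Pi_0$ after which $r$ is ready for $X_0$. The goals are the atoms $\mathsf{done}(r)$. The answer sets of $\Delta\cup F_<$ are the unique extensions of the answer sets $X$ of $\Pi$, and $\mathsf{done}(r)$ holds in the extension of $X$ iff $r$ lies in the least fixpoint of the operator. So $\Delta$ is a monotone compilation, and its size is $O(m^2)$.

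\medskip\noindent\emph{Part 2.} By Theorem~\ref{thm:char} and Lemma~\ref{lem:switch}, there is a switch over the patterns $(\Pi,R_\sigma(\Pi,X))$. Fix one, together with a pair $(\Pi,X)$ for each of its blocks. Let $k$ bound the sizes of these programs.

Realize the blocks of $\NN(G,K)$ by atom-disjoint renamed copies of these pairs. Let $\Pi^*$ be the union of the programs and $X^*$ the union of the answer sets. Then $\Pi^*$ is $k$-local, has $\Theta(K|V|)$ rules, and has the answer set $X^*$. Neither $\Pi^*$ nor $X^*$ depends on the edges of $G$. Put $r<_Gr'$ if a nonempty path of links leads from $r'$ to $r$. By Lemma~\ref{lem:colour}, this is a strict partial order. By modularity, the compatible enumerations accepted for $X^*$ are the solutions of $\NN(G,K)$. Therefore
\begin{equation}\label{eq:reduction}
X^*\in\AS_\sigma(\Pi^*,<_G)\quad\text{iff}\quad G\text{ is $K$-colourable}.
\end{equation}

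(a) Taking $K=3$ gives NP-hardness. For membership in NP, guess a compatible enumeration and check each component in a finite table.

(b) For $K=3$, the universe of $(\Pi^*,<_G,X^*)$ is the product of $V$ with a fixed finite set. All relations except $<_G$ are first-order definable from $G$, and $<_G$ is the transitive closure of such a relation. FPC is closed under interpretations of this kind. By~\eqref{eq:reduction}, a sentence defining recognition would thus yield one defining 3-colourability, contrary to (F1).

(c) Let $|V|=\ell$ and $K=\lfloor\sqrt\ell\rfloor\ge3$, and let $\Delta$ be a monotone compilation of $\Pi^*$ of size $s$. Identify $F_{<_G}$ with its set of atoms, and put
\[
M_G=\Cn\bigl(\Delta^{X^*\cup F_{<_G}}\bigr).
\]
By the first two conditions of Definition~\ref{def:compilation}, the only possible answer set of $\Delta\cup F_{<_G}$ with restriction $X^*$ is $M_G\cup F_{<_G}$. It is such an answer set iff $M_G\cap\At(\Pi^*)=X^*$. Hence $X^*$ is preferred iff this equation holds and $M_G$ contains all goals.

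Adding edges enlarges $<_G$ and so can only shrink $M_G$. The edgeless graph is $K$-colourable, so $M_G\cap\At(\Pi^*)\subseteq X^*$ holds for it, and hence for every $G$. By~\eqref{eq:reduction}, $G$ is not $K$-colourable iff some goal or some atom of $X^*$ is missing from $M_G$.

We express this by a monotone circuit in the edges. The truth values $[r<_Gr']$ are computed by a monotone circuit of size $O(m^3)$ for transitive closure. Let $U_t(A)$ say that $A$ is not derived within $t$ steps from the reduct. Then $U_0(A)=1$ and
\[
U_{t+1}(A)=\bigwedge_{\substack{h\in\Delta,\ \head h=A\\ \nbody h\cap X^*=\emptyset}}
\Biggl(\ \bigvee_{(r\prec r')\in\nbody h}[r<_Gr']\ \vee\bigvee_{B\in\pbody h}U_t(B)\Biggr).
\]
The iteration is complete after $s$ steps. The disjunction of $U_s(A)$ over the goals and the atoms of $X^*$ is thus a monotone circuit of size $O(s^2+m^3)$ that decides whether $G$ is not $K$-colourable. By (F2), $s\ge2^{\Omega(\ell^{1/4})}$. Since $m=\Theta(\ell^{3/2})$, this is $2^{\Omega(m^{1/6})}$.
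\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
On $\Pi_{\ref{ex:conflict}}$, all three semantics select exactly $\{p\}$ if $r_0$ is listed first, and exactly $\{q\}$ otherwise. So the mirror of $\sigma$ accepts an enumeration for $\{q\}$ iff $r_0$ is not last. It accepts $\langle r_2,r_0,r_1\rangle$ and $\tau=\langle r_1,r_0,r_2\rangle$, but not $\langle r_2\rangle\circ\tau$. By Theorem~\ref{thm:char}, it is not inductive.

An answer set of $\Pi_{\ref{ex:cycle}}$ contains exactly one of $p_j$ and $\bar p_j$ for each $j$, and $\bar p_j$ requires $p_{j+1}$. The answer sets are therefore
\[
X_*=\{p_0,p_1,p_2\}\qquad\text{and}\qquad X_j=\{\bar p_j,p_{j+1},p_{j+2}\}\quad(j=0,1,2).
\]
By the proof of Theorem~\ref{thm:dwb}, the accepted enumerations are as follows.
\begin{itemize}
\item For $X_*$, both \BB\ and \DD\ require $g_j\bef e_j$ for all $j$.
\item For $X_j$, \BB\ requires $e_j\bef g_j$ and $g_{j+1}\bef e_{j+1}$. In addition, \DD\ requires $g_{j+1}\bef e_j$.
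\end{itemize}
The four conditions for \BB\ exclude each other. Hence, if \DD\ accepts an enumeration for $X$, then all three semantics select exactly $X$, and so does $\sigma$.

Now let $\sigma$ be inductive. Suppose that it accepts, for some $X$, an enumeration $\lambda$ with $e_j\bef g_j$ for all $j$. If $X=X_*$, put $i=0$ and $\pi=\langle g_0,g_1,g_2,e_0,e_1,e_2\rangle$. If $X=X_j$, put $i=j+2$ and $\pi=\langle g_{j+2},g_{j+1},e_0,e_1,e_2,g_j\rangle$. In both cases, $\pi$ begins with $g_i$, and $X\neq X_{i-1}$. Moreover, $\pi$ is accepted for $X$ by \DD, and hence by $\sigma$. By splicing, $\sigma$ accepts $\langle g_i\rangle\circ\lambda$ for $X$. But \DD\ accepts this enumeration for $X_{i-1}$, so $\sigma$ accepts it for $X_{i-1}$ only. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:precedents}]
\emph{Part 1.} This part does not use the assumption on $\{r_0,r_1\}$, so by symmetry we may assume that $\sigma$ is inductive. Call a name \emph{free after} $S\subseteq N$ in a precedent if it is unused there, or if its rule is ready, in the canonical test, after the rules with names in $S$. An enumeration explains the precedent iff every name is free after its predecessors.

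For a set $Q$ of precedents, let $S_0=\emptyset$, and let $S_{t+1}$ consist of the names that are free after $S_t$ in all members of $Q$. These sets increase to a limit $S$. Suppose first that $S\neq N$. For each name outside $S$, choose a precedent in which it is not free after $S$. These at most $n$ precedents are inconsistent, because in any enumeration the first name outside $S$ has all its predecessors in $S$.

If $S=N$, list the names by the stage at which they enter, breaking ties in a fixed way. The resulting enumeration $\omega_Q$ explains $Q$. For effective $\sigma$, the construction takes polynomial time. Indeed, listing $S_t$ by stages gives a ready sequence in each precedent, so freeness can be tested by Lemma~\ref{lem:prefix}.

The learner returns $\omega_Q$ for its sample $Q$. For each name entering at a stage $t\ge2$, choose a member of $Q$ in which it is not free after $S_{t-2}$. This gives a set $Q_0$ of at most $n$ precedents. If $Q_0\subseteq Q'\subseteq Q$, then $Q'$ has the same sets $S_t$ as $Q$, by induction on $t$ and monotonicity. Hence $\omega_{Q'}=\omega_Q$.

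Draw the sample in $2n$ groups of $b$ precedents. Some union $Q'$ of $n$ groups contains $Q_0$, and then $\omega_{Q'}=\omega_Q$ also explains the other $nb$ samples. Now fix any $n$ groups with union $Q'$. The probability that $\omega_{Q'}$ has error above $\varepsilon$ and yet explains all other groups is at most $e^{-\varepsilon nb}$. So the learner fails with probability at most $4^ne^{-\varepsilon nb}$. It suffices to take
\[
b=\left\lceil\frac{n\ln4+\ln(1/\delta)}{\varepsilon n}\right\rceil.
\]

\medskip\noindent\emph{Part 2.} Theorem~\ref{thm:char} and Lemma~\ref{lem:switch} provide a switch; they do not use modularity. Take the elements of $\NN(G,K)$ as names. Each block is a precedent. Each link $(x,y)$ is expressed by the program $\{r_0,r_1\}$ with answer set $\{p\}$, where $r_0$ is named $x$ and $r_1$ is named $y$. By Lemma~\ref{lem:colour}, the resulting set $Q(G,K)$ is consistent iff $G$ is $K$-colourable. This proves NP-hardness.

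Given a polynomial-time learner, run it within its time bound on the uniform distribution on $Q=Q(G,3)$, with $\varepsilon=1/(|Q|+1)$ and $\delta=1/2$. Then check whether its output explains $Q$, which requires only a finite table. The check succeeds with probability at least $1/2$ if $G$ is 3-colourable, and never otherwise. Hence $\mathrm{NP}=\mathrm{RP}$.

Finally, following \citet{dirac52}, let $G$ consist of two disjoint cycles of odd length $t\ge3$ and all $t^2$ edges between them. This graph is not 5-colourable. It becomes so when any one of these $t^2$ edges is deleted: give the two ends one colour, and use two further colours on each remaining path. So every inconsistent subset of $Q(G,5)$ contains, for each of these edges, the precedent of one of its links. As $n=\Theta(t)$, it has $\Omega(n^2)$ members.
\end{proof}

\end{document}
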